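# Optimal Absolute Loss Bounds for Linear Prediction at Every Level of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line prediction with linear functions under the absolute loss. We determine, to within a constant factor, how much more loss a learner must incur than a linear function whose errors have prescribed sizes. One algorithm, which is not told these sizes, achieves the optimal bound for all of them. It also satisfies Long's worst-case bound for coefficient vectors of bounded $\ell_1$ norm. Our bounds improve on the known bounds in terms of the best total loss, in some cases by polynomial factors.

## 1 Introduction

An on-line learner faces $m$ trials. In trial $t$ it sees $\vec x_t\in\mathbf R^d$, predicts $\hat y_t$, is told $y_t$, and loses $|\hat y_t-y_t|$. A coefficient vector $\vec c$ has *residuals* $r_t=|\vec c\cdot\vec x_t-y_t|$, and the learner's *regret* with respect to $\vec c$ is
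$$\sum_{t=1}^m|\hat y_t-y_t|-\sum_{t=1}^m r_t .$$

Long [12] bounded the regret by $3\sqrt{m(1+\ln d)}+4\ln d+4$ for the class $\mathrm{LIN}(\infty,1,d)$, where $\|\vec x_t\|_\infty\le1$ and $\|\vec c\|_1\le1$. He bounded it by $\sqrt m$ for $\mathrm{LIN}(2,2,d)$, where both norms are Euclidean. These bounds have the right order when the $y_t$'s are pure noise, but they do not improve when some linear function fits well.

Several authors have exploited a good fit. Bernstein [2] treated the noise-free case, and Klasner and Simon [10] made his algorithm tolerate noise. Related bounds for learners that only discover the sign of their error appear in [15, 5]. The strongest regret bounds we know in terms of the best total loss $L$ are due to Sakaue [18], building on [9]. His theorem gives $O(\sqrt d+d^{1/4}\sqrt L)$ for $\mathrm{LIN}(2,2,d)$. Applied to $\mathrm{LIN}(\infty,1,d)$ with $d\ge2$, it gives $O(\sqrt d\ln d+d^{1/4}\sqrt{L\ln d})$.

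We find the optimal dependence on the whole list $\vec r=(r_1,\dots,r_m)$. Let $k=\min\{m,d\}$, $a_j=2^{-2^j}$ and $N(\vec r,\epsilon)=|\{t:r_t\ge\epsilon\}|$. Define
$$S=\sqrt{k\Big(1+\ln\frac dk\Big)},\qquad Q(\vec r)=\sum_{j\ge0}\sqrt{2^j\sum_{t=1}^m\min\{dr_t^2,a_j^2\}},\qquad W(\vec r)=\sup_{\epsilon>0}\sqrt{N(\vec r,\epsilon)\ln(1+d\epsilon^2)}.$$
Here $S$ is the cost of learning without noise, $Q$ depends only on the residuals truncated at $1/\sqrt d$, and $W$ is the extra cost of larger residuals. For $\mathrm{LIN}(\infty,1,d)$ we give an algorithm whose regret with respect to every $\vec c$ is
$$O\big(\min\{m,\;S+Q(\vec r)+W(\vec r)\}\big).\tag{1}$$
For $\mathrm{LIN}(2,2,d)$ we obtain
$$O\big(\sqrt k+Q(\vec r)\big).\tag{2}$$
Both bounds are optimal for every $m$, every $d$ and every list of residuals, even among algorithms that are given the sorted list in advance. They can be achieved while keeping the worst-case regret within any fixed factor $1+\gamma$ of its exact minimax value.

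A consequence is that the optimal regret for $\mathrm{LIN}(\infty,1,d)$, on sequences whose best total loss is at most $L\le m$, is
$$\Theta\left(\min\left\{m,\ \sqrt{m\ln\Big(1+\frac{d+L\sqrt d}{m}\Big)}\right\}\right).\tag{3}$$
Long's rate is the case $L=m$. For all $m$, (3) is $O(\sqrt d+d^{1/4}\sqrt L)$, with no logarithm. When $m\ge d$ and $L=m/\sqrt d$, it is $\Theta(\sqrt m)$, whereas the bounds of [12] and [18] have order at least $\sqrt{m\ln d}$.

The gain can be much larger when more is known about the residuals than their sum. Suppose $m\ge4d$.

* If all residuals equal $\epsilon\le1/(2\sqrt d)$, then (1) and (2) have order $\sqrt d+\epsilon\sqrt{md\ln(1/(\epsilon\sqrt d))}$. For $\epsilon=1/\sqrt m$ this is $\sqrt{d\ln(m/d)}$, while the earlier bounds above give $(md)^{1/4}$ at best.
* If $n$ residuals equal $1$ and the rest vanish, then (2) has order $\sqrt d+\sqrt n$, in place of $\sqrt d+d^{1/4}\sqrt n$.

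Our results concern regret and not computation. The algorithms of [12, 18] are efficient and need only the sign of each error. Ours use the value of $y_t$ and are defined by backward induction. We do not know whether (1) and (2) can be attained in polynomial time, or from signs alone.

The proof begins with a reduction to adversaries that toss a fair coin between two values of $y_t$. Such reductions are well established; see [4, 17], [6] for small-loss bounds in classification, and [7] for general data-dependent bounds. We also use Maurey's sampling argument [16], which Gerchinovitz and Yu [8] applied to the quadratic loss on $\ell_1$ balls. The main new step groups trials by the gap between the adversary's two values, and splits $\vec c$ differently for each group into a sparse part and a flat part. We then show that few trials can have a gap much larger than their residual.

## 2 Definitions

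Throughout, $2\le p\le\infty$ and $1/p+1/q=1$. Let $\mathcal B_{d,p}$ be the unit $\ell_p$ ball of $\mathbf R^d$. The class $\mathrm{LIN}(p,q,d)$ consists of the maps $\vec x\mapsto\vec c\cdot\vec x$ on $\mathcal B_{d,p}$ with $\vec c\in\mathcal B_{d,q}$. As in [12], $\hat y_t,y_t\in[-1,1]$ and the algorithm knows $m$. Let $V$ be the infimum, over algorithms, of the worst-case regret in $m$ trials.

We write $C$ for absolute constants, which may change between occurrences, and $\alpha\lesssim\beta$ for $\alpha\le C\beta$. Both $Q$ and $W$ are nondecreasing in each component. Since $\sum_j2^{j/2}a_j<1$, we always have $Q\le\sqrt m$.

Let $s_1,\dots,s_m$ be independent uniform signs. A quantity indexed by $t$ is *predictable* if it is a function of $s_1,\dots,s_{t-1}$. An *adversary* consists of

* predictable $\vec x_t\in\mathcal B_{d,p}$, $\mu_t\in\mathbf R$ and $\delta_t\ge0$ with $|\mu_t|+\delta_t\le1$, and
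* a vector $\vec c\in\mathcal B_{d,q}$, which may depend on all the signs.

It plays $y_t=\mu_t+s_t\delta_t$. Its *gain* in trial $t$ is $u_t=\delta_t-r_t$. Put $z_t(\vec w)=s_t(\vec w\cdot\vec x_t-\mu_t)$. Then $r_t=|z_t(\vec c)-\delta_t|$, so
$$u_t\le\min\{\delta_t,z_t(\vec c)\}.\tag{4}$$
Every algorithm has conditional expected loss at least $\delta_t$ in trial $t$. Its expected regret is therefore at least $\mathbf E\sum_tu_t$. In particular, $\mathbf E\sum_tu_t\le V$.

A trial is *null* if $\vec x_t=\vec0$ and $\mu_t=\delta_t=0$. To *restrict* an adversary to a predictable set of trials is to make all other trials null, which yields another adversary. So does fixing the first $t-1$ signs and making the first $t-1$ trials null. For $I\subseteq(0,\infty)$, an *$I$-adversary* is one whose non-null trials all have $\delta_t\in I$.

## 3 Learning $\mathrm{LIN}(\infty,1,d)$

Choose a bounded function $B:[0,2]^m\to\mathbf R$, which is the regret bound we aim for. For histories $h$ of length $m$, let
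$$U_m(h)=\sup_{\vec c\in\mathcal B_{d,q}}\Big(-\sum_tr_t-B(\vec r)\Big).$$
For histories $h$ of length $t-1$, let
$$U_{t-1}(h)=\sup_{\vec x\in\mathcal B_{d,p};\ y,y'\in[-1,1]}\frac{|y-y'|+U_t(h,\vec x,y)+U_t(h,\vec x,y')}2 .$$
Given $h$ and $\vec x_t$, Algorithm $A_B$ predicts a value $\hat y_t\in[-1,1]$ such that
$$|\hat y_t-y|+U_t(h,\vec x_t,y)\le U_{t-1}(h)\quad\text{for all }y\in[-1,1].\tag{5}$$

**Theorem 1** *For all $m,d$ and $0<\gamma\le1$, there is a $B$ such that, when learning $\mathrm{LIN}(\infty,1,d)$, on every sequence and for every $\vec c\in\mathcal B_{d,1}$, the regret of $A_B$ is at most*
$$\min\big\{(1+\gamma)V,\ \ C\gamma^{-2}\big(S+Q(\vec r)+W(\vec r)\big)\big\}.$$

The regret never exceeds $2m$, so this gives (1). Exponential weighting shows that $V\le\sqrt{2m\ln(2d)}$ (see [4]). Thus, already for $\gamma=1$, the bound is smaller than Long's on every sequence.

The lemmas below hold for all $p$ unless they specify $p=\infty$. The first reduces our task to bounding gains.

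**Lemma 2** *Algorithm $A_B$ is well defined. If $\mathbf E\sum_tu_t\le\mathbf EB(\vec r)$ for every adversary, then the regret of $A_B$ with respect to each $\vec c$ is at most $B(\vec r)$.*

**Proof:** Let $g(y)=U_{t-1}(h)-U_t(h,\vec x_t,y)$. By definition, $g(y)+g(y')\ge|y-y'|$, so $\sup_y(y-g(y))\le\inf_y(y+g(y))$. Any number between these two, clipped to $[-1,1]$, satisfies (5). Summing (5) shows that the regret is at most $U_0+B(\vec r)$.

To bound $U_0$, choose nearly optimal $\vec x,y,y'$ at each step of the recursion, let $s_t$ select the larger or the smaller of $y,y'$, and finally choose a nearly optimal $\vec c$. This gives adversaries for which $\mathbf E(\sum_tu_t-B(\vec r))$ is arbitrarily close to $U_0$. Hence $U_0\le0$. □

The next lemma is a form of the doubling trick.

**Lemma 3** *Let $\Gamma:[0,1]^m\to[0,\infty)$ be nondecreasing in each component and vanish only at $\vec0$. Suppose that, for each $b>0$, every $I$-adversary that always has $\Gamma(\vec\delta)\le b$ has expected total gain at most $b$. Then every $I$-adversary has expected total gain at most $4\mathbf E\Gamma(\vec\delta)$.*

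**Proof:** For each integer $i$, let
$$T_i=\{t:2^{i-1}<\Gamma(\delta_1,\dots,\delta_t,0,\dots,0)\le2^i\}.$$
These sets are predictable and disjoint, and they cover the non-null trials. Fix the signs preceding the first trial of $T_i$, and restrict to $T_i$. The resulting adversary always has $\Gamma\le2^i$. Therefore
$$\mathbf E\sum_{t\in T_i}u_t\le2^i\Pr(T_i\ne\emptyset)\le2^i\Pr(\Gamma(\vec\delta)>2^{i-1}).$$
Now sum over $i$. □

We will use a standard maximal inequality. Let $\Omega$ be finite. For each $\vec w\in\Omega$, let $X_t(\vec w)$ be a function of $s_1,\dots,s_t$ with $\mathbf E(e^{X_t(\vec w)}\mid s_1,\dots,s_{t-1})=1$. Then
$$M=\max\Big\{0,\max_{\vec w\in\Omega}\sum_tX_t(\vec w)\Big\}\quad\text{satisfies}\quad\mathbf EM\le\ln\mathbf Ee^M\le\ln(1+|\Omega|).\tag{6}$$

To apply it, we discretize without bias. A *$(\sigma,H)$-rounding* of $K\subseteq\mathbf R^d$ is a randomized map $\vec c\mapsto\vec w$ from $K$ into a finite set $\Omega$ with $\ln(1+|\Omega|)\le H$. We require that, for all $\vec c\in K$ and $\vec x\in\mathcal B_{d,p}$, the variable $\vec w\cdot\vec x$ has mean $\vec c\cdot\vec x$ and variance at most $\sigma^2$.

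**Lemma 4**

*(a) For $\sigma>0$, the ball $\mathcal B_{d,q}$ has a $\big(\sigma,\,Cd\ln(2+1/(\sigma\sqrt d))\big)$-rounding.*

*(b) If $p=\infty$ and $0<\sigma\le1$, it has a $\big(\sigma,\,C\sigma^{-2}\ln(2+d\sigma^2)\big)$-rounding.*

*(c) If $p=\infty$ and $\kappa\in\{1,\dots,d\}$, the set of its elements with at most $\kappa$ nonzero components has a $\big(d^{-1/2},\,C\kappa(1+\ln(d/\kappa))\big)$-rounding.*

**Proof:** At most $\binom{2n+\nu}{\nu}$ points of $\mathbf Z^n$ have $\ell_1$ norm at most $\nu$. The logarithm of this number is at most $\nu(1+\ln(1+2n/\nu))$, and also at most $2n(1+\ln(1+\nu/(2n)))$.

For (a), round the components independently and without bias to adjacent multiples of $h=\sigma d^{1/p-1/2}$. The variance is at most $h^2\|\vec x\|_2^2\le\sigma^2$. Since $\|\vec c\|_1\le d^{1/p}$, the integer vector $\vec w/h$ has $\ell_1$ norm at most $d+\sqrt d/\sigma$.

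For (b), follow Maurey [16]. Draw $\mathrm{sign}(c_i)$ times the $i$th unit vector with probability $|c_i|$, and $\vec0$ with the remaining probability. Let $\vec w$ be the average of $\nu=\lceil\sigma^{-2}\rceil$ independent draws. The variance is at most $1/\nu$, and $\nu\vec w$ is an integer vector of $\ell_1$ norm at most $\nu$.

For (c), do the same with $\nu=d$. There are at most $\binom d\kappa\binom{2\kappa+d}{d}$ possible results. □

The small components of $\vec c$ will be handled by an algorithm for unconstrained linear optimization. Bounds of the following type are known (see McMahan and Orabona [13]); we include a short proof.

**Lemma 5** *For each $n\ge1$ there is a rule for choosing $\vec v_t$ from $\vec g_1,\dots,\vec g_{t-1}$ such that, on any sequence of at most $n$ vectors $\vec g_t\in\mathcal B_{d,\infty}$ and for all $\vec v\in\mathbf R^d$,*
$$\sum_t\vec g_t\cdot(\vec v-\vec v_t)\le\Delta_n(\vec v):=\sqrt{2n}+\sum_{i=1}^d|v_i|\sqrt{8n\ln(1+2d|v_i|)}.$$

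**Proof:** Pad the sequence with zeros to length $n$, and treat each component separately. Let $G_t=g_1+\dots+g_t$ and $f(G)=(\sqrt n/d)e^{G^2/(4n)}$. Let $P_t(G)=\mathbf Ef(G+Y)$, where $Y$ is a sum of $n-t$ random signs. Choose
$$v_t=\big(P_t(G_{t-1}+1)-P_t(G_{t-1}-1)\big)/2 .$$
By convexity, $P_t(G_t)\le P_{t-1}(G_{t-1})+g_tv_t$. Comparing even moments with those of a Gaussian gives $P_0(0)\le\sqrt{2n}/d$. Hence
$$\sum_tg_t(v-v_t)\le\sqrt{2n}/d+vG_n-f(G_n).$$
Let $z=|G_n|/\sqrt n$. If $vG_n>f(G_n)$, then $e^{z^2/4}<d|v|z\le2d|v|e^{z^2/8}$, so $z^2\le8\ln(1+2d|v|)$. In every case, $vG_n-f(G_n)\le|v|\sqrt{8n\ln(1+2d|v|)}$. Sum over the components. □

The next lemma combines these tools. Its bound involves the $\delta_t$'s but not the residuals, however large those may be.

**Lemma 6** *Suppose $K$ has a $(\sigma,H)$-rounding. Consider an adversary for which the sum of $\delta_t^2+\sigma^2$ over the non-null trials is always at most $D$.*

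*(a) If always $\vec c\in K$, then $\mathbf E\sum_tu_t\le2\sqrt{HD}$.*

*(b) If $p=\infty$, there are always at most $n$ non-null trials, and always $\vec c=\vec c\,'+\vec c\,''$ with $\vec c\,'\in K$, then $\mathbf E\sum_tu_t\le2\sqrt{HD}+\mathbf E\Delta_n(\vec c\,'')$.*

**Proof:** Let $\varphi(v)=v$ for $v\le0$ and $\varphi(v)=\ln(2-e^{-v})$ for $v>0$. This is a one-sided relative of Catoni's influence function [3]. It is concave, $0<\varphi'\le1$, and $\varphi''\ge-2$ on $(0,\infty)$. Thus
$$\varphi(v)\ge v-\max\{v,0\}^2,\qquad\text{and also}\qquad e^{\varphi(v)}+e^{\varphi(-v)}=2.\tag{7}$$

We prove (b) first. Fix $\lambda>0$. For $\vec w\in\Omega$, let $f_t^{\vec w}(\vec v)=\varphi(\lambda z_t(\vec w+\vec v))/\lambda$. This function is concave and its gradients lie in $\mathcal B_{d,\infty}$. For each $\vec w$, run the rule of Lemma 5 on the non-null trials, with $\vec g_t=\nabla f_t^{\vec w}(\vec v_t^{\,\vec w})$. The points $\vec v_t^{\,\vec w}$ are predictable, and by concavity
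$$\sum_tf_t^{\vec w}(\vec c\,'')\le\sum_tf_t^{\vec w}(\vec v_t^{\,\vec w})+\Delta_n(\vec c\,'').$$
By the identity in (7), we may apply (6) to $X_t(\vec w)=\lambda f_t^{\vec w}(\vec v_t^{\,\vec w})$, with $X_t=0$ on null trials. So for all $\vec w$ the right side is at most $M/\lambda+\Delta_n(\vec c\,'')$, where $\mathbf EM\le H$.

Now fix all the signs, and let $\vec w$ be the random rounding of $\vec c\,'$. Put $\xi_t=s_t(\vec w-\vec c\,')\cdot\vec x_t$. By (4), $z_t(\vec w+\vec c\,'')\ge u_t+\xi_t$ and $u_t\le\delta_t$. Since $\varphi$ is increasing, (7) gives
$$f_t^{\vec w}(\vec c\,'')\ge u_t+\xi_t-\lambda(\delta_t+\xi_t)^2.$$
Averaging over the rounding and summing over the non-null trials yields
$$\sum_tu_t\le\lambda D+M/\lambda+\Delta_n(\vec c\,'').$$
Take expectations and optimize $\lambda$. For (a), use the same argument with $\vec c\,''=\vec v_t^{\,\vec w}=\vec0$, so that the term $\Delta_n$ does not arise. □

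We can now bound the gain in terms of $\vec\delta$. Call a trial *fine* if $\delta_t\le1/(2\sqrt d)$, and *coarse* otherwise.

**Lemma 7** *For every adversary, the expected gain on fine trials is at most $C\,\mathbf EQ(\vec\delta)$. If $p=\infty$, the expected gain on coarse trials is at most $C\,\mathbf EW(\vec\delta)$.*

**Proof:** Trials with $\delta_t=0$ have $u_t\le0$. For $j\ge0$, restrict to the trials with $a_{j+1}<\delta_t\sqrt d\le a_j$. Lemma 4(a) gives a rounding with $\sigma=a_{j+1}/\sqrt d$ and $H\lesssim2^jd$. On these trials $\sigma\le\delta_t$. So Lemma 6(a) verifies the hypothesis of Lemma 3 for $\Gamma(\vec\delta)=2(2H\sum_t\delta_t^2)^{1/2}$. The expected gain on these trials is therefore at most $C$ times the expectation of the $j$th term of $Q(\vec\delta)$. Summing over $j$ proves the first claim.

For the second claim, restrict to the coarse trials. By Lemma 3, it suffices to show that if always $W(\vec\delta)\le b$, then the expected gain is at most $Cb$.

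Let $T_0$ contain the trials with $1/4<d\delta_t^2\le1/a_0$. For $j\ge1$, let $T_j$ contain those with $1/a_{j-1}<d\delta_t^2\le1/a_j$. On $T_j$ we have $\ln(1+d\delta_t^2)\ge2^j/5$, so
$$|T_j|\le n_j:=\lfloor5b^22^{-j}\rfloor .$$

Fix $j$ with $n_j\ge1$ and restrict to $T_j$. Let $\vec c\,'$ keep the components of $\vec c$ with $d|c_i|>a_j^{-2}$, and let $\vec c\,''$ keep the rest. Then $\vec c\,'$ has at most $\kappa=\lfloor da_j^2\rfloor$ nonzero components.

* If $\kappa\ge1$, Lemma 4(c) gives $\sigma^2=1/d$ and $H\lesssim2^jda_j^2$. We may take $D=2n_j/(da_j)$.
* If $\kappa=0$, then $\vec c\,'=\vec0$. We may take $\sigma=0$, $H=\ln2$ and $D=n_j$.

Since $2^ja_j\le1$, both cases give $HD\lesssim n_j$. Apply Lemma 6(b) and sum over $j$. Writing $j(i)$ for the least $j\ge0$ with $d|c_i|\le a_j^{-2}$, we get
$$\mathbf E\sum_tu_t\lesssim b\sum_{j\ge0}2^{-j/2}+b\,\mathbf E\sum_{i=1}^d|c_i|\sqrt{\ln(1+2d|c_i|)}\sum_{j\ge j(i)}2^{-j/2}.$$
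As $\ln(1+2d|c_i|)\lesssim2^{j(i)}$, the right side is at most $Cb(1+\mathbf E\|\vec c\|_1)\lesssim b$. □

It remains to replace $\vec\delta$ by $\vec r$. If $r_t$ is much smaller than $\delta_t$, then a rounding of $\vec c$ usually predicts the coin $s_t$, and this cannot happen often.

**Lemma 8** *Suppose $\mathcal B_{d,q}$ has an $(\epsilon/4,H)$-rounding. For every adversary there is a random variable $Z(\epsilon)\ge0$ with $\mathbf EZ(\epsilon)\le8H$ and*
$$N(\vec\delta,\epsilon)\le7N(\vec r,\epsilon/2)+Z(\epsilon).$$

**Proof:** Let $X_t(\vec w)=\ln(1+\frac12\mathrm{sign}\,z_t(\vec w))$ if $\delta_t\ge\epsilon$, where $\mathrm{sign}\,0=0$. Otherwise let $X_t(\vec w)=0$. Then (6) applies.

Fix the signs and let $\vec w$ be the rounding of $\vec c$. If $\delta_t\ge\epsilon$ and $r_t<\epsilon/2$, then $z_t(\vec c)>\epsilon/2$. By Chebyshev's inequality, $z_t(\vec w)>0$ with probability at least $3/4$. So the mean of $X_t(\vec w)$ is at least $\frac34\ln\frac32-\frac14\ln2>\frac18$. On the other trials with $\delta_t\ge\epsilon$, we have $X_t(\vec w)\ge-\ln2>\frac18-\frac78$. Hence $8M\ge N(\vec\delta,\epsilon)-7N(\vec r,\epsilon/2)$. Take $Z(\epsilon)=8M$. □

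**Lemma 9** *For every adversary there are random variables $Z,Z'\ge0$ such that*

*(a) $Q(\vec\delta)\le CQ(\vec r)+Z$ and $\mathbf EZ\lesssim\sqrt k$;*

*(b) if $p=\infty$, then $W(\vec\delta)\le Q(\vec\delta)+CW(\vec r)+Z'$ and $\mathbf EZ'\lesssim S$.*

**Proof:** For (a), fix $j$ and put $\epsilon_i=2^{-i}a_j/\sqrt d$ for $i\ge1$. Comparing the contributions of each trial gives
$$\sum_t\min\{d\delta_t^2,a_j^2\}\le4\sum_{i\ge1}4^{-i}a_j^2N(\vec\delta,\epsilon_i),\qquad\sum_{i\ge1}4^{-i}a_j^2N(\vec r,\epsilon_i/2)\lesssim\sum_t\min\{dr_t^2,a_j^2\}.$$
Apply Lemma 8 with Lemma 4(a), so that $\mathbf EZ(\epsilon_i)\lesssim d(2^j+i)$. We obtain
$$\sum_t\min\{d\delta_t^2,a_j^2\}\le C\sum_t\min\{dr_t^2,a_j^2\}+Z_j,\qquad Z_j\ge0,\quad\mathbf EZ_j\lesssim d\,2^ja_j^2 .$$
Thus $Q(\vec\delta)\le CQ(\vec r)+\sum_j\sqrt{2^jZ_j}$. By Jensen's inequality, the last sum has expectation at most $C\sqrt d\sum_j2^ja_j\lesssim\sqrt d$. Since $Q(\vec\delta)\le\sqrt m$, we may take $Z$ to be the minimum of this sum and $\sqrt m$.

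For (b), now put $\epsilon_i=2^{i-1}/\sqrt d$, for those $i\ge0$ with $\epsilon_i\le1$. If $\epsilon<\epsilon_0$, then $N(\vec\delta,\epsilon)\ln(1+d\epsilon^2)\le Q(\vec\delta)^2$. If $\epsilon_i\le\epsilon<2\epsilon_i$, then $\ln(1+d\epsilon^2)\le2(i+1)$. Hence
$$W(\vec\delta)^2\le Q(\vec\delta)^2+2\max_i\,(i+1)N(\vec\delta,\epsilon_i).$$
Also $\ln(1+d\epsilon_i^2/4)\gtrsim i+1$, so $(i+1)N(\vec r,\epsilon_i/2)\lesssim W(\vec r)^2$. By Lemma 8 and the trivial bound $N\le m$, the inequality in (b) holds with
$$Z'^2=2\max_i\,(i+1)\min\{m,Z(\epsilon_i)\}.$$
This time we use Lemma 4(b), which gives $\mathbf EZ(\epsilon_i)\lesssim(i+1)4^{-i}d$. Let $i_0=\lceil\log_2(d/k)\rceil$. Indices $i<i_0$ exist only when $m=k$. Therefore
$$\mathbf EZ'^2\lesssim ki_0+d\sum_{i\ge i_0}(i+1)^24^{-i}\lesssim ki_0+d2^{-i_0}\lesssim S^2 .$$
Jensen's inequality completes the proof. □

**Proof (of Theorem 1):** Put $\Psi(\vec r)=S+Q(\vec r)+W(\vec r)$. By Lemmas 7 and 9, there are a constant multiple $\Gamma$ of $Q+W$ and a constant $C_1$ such that every adversary satisfies
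$$\mathbf E\sum_tu_t\le\mathbf E\Gamma(\vec\delta),\qquad\Gamma(\vec\delta)\le C_1\Psi(\vec r)+Z,\qquad\mathbf EZ\le C_1S\tag{8}$$
for some $Z\ge0$. With Lemma 2, this already gives (1).

To get the worst-case bound as well, let $\eta=\gamma/3$. If $C_1S>\eta^2V$, the constant function $B=V$ meets the hypothesis of Lemma 2 and satisfies both bounds. So assume $C_1S\le\eta^2V$.

Let $\tau$ be the first $t$, if there is one, with $\Gamma(\delta_1,\dots,\delta_t,0,\dots,0)>\eta V$. Apply the first part of (8) to the restriction to the trials before $\tau$, or to all trials if there is no $\tau$. The expected gain on those trials is at most $\mathbf E\min\{\Gamma(\vec\delta),\eta V\}$. Given the signs preceding $\tau$, the expected gain from $\tau$ onward is at most $V$. So
$$\mathbf E\sum_tu_t\le\mathbf E\min\{\Gamma(\vec\delta),\eta V\}+V\Pr(\Gamma(\vec\delta)>\eta V)\le(1+\eta)\,\mathbf E\min\{V,\Gamma(\vec\delta)/\eta\}.$$
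By the rest of (8), this is at most $\mathbf EB(\vec r)$, where
$$B(\vec r)=(1+\eta)\big(\min\{V,C_1\Psi(\vec r)/\eta\}+C_1S/\eta\big).$$
We have $B\le(1+\eta)^2V\le(1+\gamma)V$ and $B\lesssim\Psi/\gamma$. Lemma 2 completes the proof. □

To deduce the upper bound in (3), note that
$$\min\{dr^2,a_j^2\}\le a_j\min\{r\sqrt d,1\}\le2a_j\ln(1+r\sqrt d),\qquad\ln(1+dr^2)\le2\ln(1+r\sqrt d).$$
If $\sum_tr_t\le L$, concavity now gives
$$Q(\vec r)^2+W(\vec r)^2\lesssim\sum_t\ln(1+r_t\sqrt d)\le m\ln(1+L\sqrt d/m).\tag{9}$$
Finally, $S^2$ is within a constant factor of $m\ln(1+d/m)$.

## 4 Learning $\mathrm{LIN}(2,2,d)$

Here the coarse trials are easier to handle, and the argument works for every finite $p\ge2$. The case $p=2$ of the next theorem gives (2).

**Theorem 10** *Let $2\le p<\infty$ and $0<\gamma\le1$. For all $m,d$ there is a $B$ such that, when learning $\mathrm{LIN}(p,q,d)$, on every sequence and for every $\vec c\in\mathcal B_{d,q}$, the regret of $A_B$ is at most*
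$$\min\big\{(1+\gamma)V,\ \ C\gamma^{-2}\sqrt p\,\big(\sqrt k+Q(\vec r)\big)\big\}.$$

**Proof:** We use the inequality $\|\vec v+\vec x\|_p^2+\|\vec v-\vec x\|_p^2\le2\|\vec v\|_p^2+2(p-1)\|\vec x\|_p^2$ (see [1]). For an adversary with at most $n$ non-null trials, it combines with (4) and $\mathbf Es_t\mu_t=0$ to give
$$\mathbf E\sum_tu_t\le\mathbf E\Big\|\sum_ts_t\vec x_t\Big\|_p\le\sqrt{pn}.$$
Restrict to the coarse trials and apply Lemma 3 with $\Gamma(\vec\delta)=\sqrt{p\,|\{t:\delta_t>0\}|}$. There are at most $4Q(\vec\delta)^2$ coarse trials, so their expected gain is at most $8\sqrt p\,\mathbf EQ(\vec\delta)$.

Together with Lemmas 7 and 9(a), this gives (8) with $\Gamma=C\sqrt p\,Q$, $\Psi=\sqrt k+Q$, $C_1\lesssim\sqrt p$, and $\sqrt k$ in place of $S$. The rest of the proof of Theorem 1 is unchanged. □

By (9), the bound (2) is always $O(\sqrt d+d^{1/4}\sqrt L)$, so it recovers the rate of [18] for this class.

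## 5 Lower bounds

Say that $\vec r$ is *dominated* by $\vec\rho$ if $r_t\le\rho_t$ for all $t$ once both lists are sorted.

**Theorem 11** *Choose $m,d,p$, a list $\vec\rho\in[0,2]^m$, and an algorithm for $\mathrm{LIN}(p,q,d)$, which may depend on $\vec\rho$. There are a sequence of $m$ trials and a vector $\vec c\in\mathcal B_{d,q}$, with residuals dominated by $\vec\rho$, for which the regret is at least*
$$\big(\sqrt k+Q(\vec\rho)\big)/C .$$
*If $p=\infty$, the same holds with $\min\{m,\,S+Q(\vec\rho)+W(\vec\rho)\}/C$.*

An *$(n,\theta)$-cube* is a list $\vec x^1,\dots,\vec x^n\in\mathcal B_{d,p}$ such that every point of $[-\theta,\theta]^n$ equals $(\vec c\cdot\vec x^i)_{i\le n}$ for some $\vec c\in\mathcal B_{d,q}$. Necessarily $\theta\le1$. By the separating hyperplane theorem, a list is an $(n,\theta)$-cube if $\|\sum_i\alpha_i\vec x^i\|_p\ge\theta\|\vec\alpha\|_1$ for all $\vec\alpha$. Estimates like the following are known from work on shattering dimensions (see [14]).

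**Lemma 12** *Let $1\le n\le d$. There is an $(n,1/\sqrt{2n})$-cube. If $p=\infty$, there is an $(n,\theta_n)$-cube with $\theta_n\gtrsim\min\{1,\sqrt{(1+\ln(d/n))/n}\}$.*

**Proof:** The discrete cosine transform is an orthogonal $n\times n$ matrix whose entries have absolute value at most $\sqrt{2/n}$. Multiply its rows by $n^{1/2-1/p}/\sqrt2$ and pad them with zeros. The resulting $\vec x^i$ lie in $\mathcal B_{d,p}$, and
$$\Big\|\sum_i\alpha_i\vec x^i\Big\|_p\ge\|\vec\alpha\|_2/\sqrt2\ge\|\vec\alpha\|_1/\sqrt{2n}.$$
This proves the first claim, and also the second when $d<64n$.

Otherwise let $h=\min\{n,\lfloor\log_2(d/(32n))\rfloor\}$ and $\kappa=\lceil n/h\rceil$. Draw $\vec\omega_1,\dots,\vec\omega_{32\kappa}$ independently and uniformly from $\{-1,1\}^\kappa$. Khintchine's inequality [19] states that $\mathbf E|\vec\alpha\cdot\vec\omega_1|\ge\|\vec\alpha\|_2/\sqrt2$. The symmetrization and contraction inequalities [11] give
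$$\mathbf E\sup_{\|\vec\alpha\|_2\le1}\Big(\mathbf E|\vec\alpha\cdot\vec\omega_1|-\frac1{32\kappa}\sum_l|\vec\alpha\cdot\vec\omega_l|\Big)\le\frac2{32\kappa}\,\mathbf E\Big\|\sum_l\vec\omega_l\Big\|_2\le\frac1{2\sqrt2}.$$
So we can fix the $\vec\omega_l$ such that the average of $|\vec\alpha\cdot\vec\omega_l|$ is at least $\|\vec\alpha\|_2/3$ for all $\vec\alpha$.

Index $32\kappa2^h\le d$ components by pairs $(l,\vec\zeta)$ with $\vec\zeta\in\{-1,1\}^h$. For $i\le\kappa$ and $j\le h$, let $\vec x^{i,j}$ have entry $\omega_{l,i}\zeta_j$ at $(l,\vec\zeta)$, and zeros in unused components. Then
$$\Big\|\sum_{i,j}\alpha_{i,j}\vec x^{i,j}\Big\|_\infty=\max_l\sum_j|\vec\alpha_{\cdot,j}\cdot\vec\omega_l|\ge\frac13\sum_j\|\vec\alpha_{\cdot,j}\|_2\ge\frac{\|\vec\alpha\|_1}{3\sqrt\kappa}.$$
Keep any $n$ of these $\kappa h$ vectors. Since $\kappa\le2n/h$ and $h\gtrsim\min\{n,1+\ln(d/n)\}$, the claim follows. □

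**Proof (of Theorem 11):** Let $G$ be the supremum of the expected total gain over adversaries whose residuals are always dominated by $\vec\rho$. By Section 2, it suffices to bound $G$ from below. In each construction, unused trials are null.

*The noise-free term.* Present the points of a $(k,\theta)$-cube with $\mu_t=0$ and $\delta_t=\theta$. Some $\vec c$ fits all the $y_t$'s exactly, so the gain is $k\theta$. By Lemma 12, $G\gtrsim\sqrt k$. If $p=\infty$, also $G\gtrsim\min\{k,S\}=\min\{m,S\}$.

*Blocks.* The other two constructions share one device. Given an $(n,\theta)$-cube, keep for each $i$ an interval, initially $[-\theta,\theta]$. At the end, choose $\vec c$ so that each $\vec c\cdot\vec x^i$ lies in the $i$th interval.

Suppose the $i$th interval is currently $[\beta-\lambda,\beta+\lambda]$. A *block* on $i$ is a run of trials with prescribed $\delta_t\le\lambda$, in which $\vec x_t=(\delta_t/\lambda)\vec x^i$ and $\mu_t=(\delta_t/\lambda)\beta$. Note that $|\mu_t|+\delta_t\le\theta\le1$. After the block, keep the top quarter of the interval if $\sum s_t\delta_t\ge0$ over the block, and the bottom quarter otherwise.

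The number $\chi=(\vec c\cdot\vec x^i-\beta)/\lambda$ then has the sign of this sum, and $1/2\le|\chi|\le1$. Within the block $z_t(\vec c)=\chi s_t\delta_t$, so $r_t\le2\delta_t$ and $u_t=\chi s_t\delta_t$. By Khintchine's inequality, the expected gain of the block is at least
$$\tfrac13\Big(\sum\delta_t^2\Big)^{1/2}.\tag{10}$$

*The term $Q$.* If $m<d$, then $Q(\vec\rho)\le\sqrt k\lesssim G$, so assume $m\ge d$. Put
$$\tilde\rho_t=\min\{\rho_t\sqrt d,\,1/2\},\qquad T_j=\{t:a_{j+1}<\tilde\rho_t\le a_j\},\qquad D_j=\sum_{t\in T_j}\tilde\rho_t^2 .$$
Then
$$\sum_t\min\{d\rho_t^2,a_j^2\}\le\sum_{i\ge j}D_i+\sum_{i<j}(a_j/a_{i+1})^2D_i .$$
For $j>i$ we have $a_j/a_{i+1}\le2^{-(j-i-1)}$. Taking square roots and summing geometric series gives $Q(\vec\rho)\lesssim\sum_j\sqrt{2^jD_j}$.

Use a $(d,1/(2\sqrt d))$-cube. Give each index $t$ with $\rho_t>0$ one trial, with $\delta=\tilde\rho_t/(2\sqrt d)\le\rho_t/2$. Play in stages $\ell=0,1,\dots$, each consisting of one block, possibly empty, on each $i\le d$. In stage $\ell$ we have $\lambda=4^{-\ell}/(2\sqrt d)$.

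Assign $T_0$ to stage $0$. For $j\ge1$, assign $T_j$ to the stages with $2^{j-2}<\ell\le2^{j-1}$. This is allowed because $a_j\le4^{-\ell}$ in those stages. The number $M_j$ of blocks available to $T_j$ lies between $2^{j-2}d$ and $2^jd$.

Distribute $T_j$ among its blocks in advance, putting each index in turn into a block whose current sum of $\tilde\rho_t^2$ is least. Each block ends with a sum of at least $D_j/M_j-a_j^2$. By (10),
$$G\ge\frac1{6\sqrt d}\sum_j\big(\sqrt{M_jD_j}-M_ja_j\big)\ge\frac1{12}\sum_j\sqrt{2^jD_j}-C\sqrt d .$$
Since also $G\gtrsim\sqrt d$, we conclude that $G\gtrsim Q(\vec\rho)$. This proves the first claim.

*The term $W$.* Let $p=\infty$. Fix $\epsilon\le2$ with $N=N(\vec\rho,\epsilon)\ge1$, and put $\Lambda=\ln(1+d\epsilon^2)$. If $d\epsilon^2\le4$, then $N\Lambda\le16Q(\vec\rho)^2\lesssim G^2$.

Otherwise let $n=\lceil\Lambda/\epsilon^2\rceil$. Then $n\le d$ and $n\le4\Lambda/\epsilon^2$. Since $\Lambda\le\epsilon\sqrt d$, we have $d/n\ge\epsilon\sqrt d/4$, and therefore $\Lambda\lesssim1+\ln(d/n)$. There are two cases.

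* If $N<n$, then $N\le k$. The function $x(1+\ln(d/x))$ increases on $[1,d]$, so $N\Lambda\lesssim N(1+\ln(d/N))\le S^2$.
* If $N\ge n$, use the $(n,\theta_n)$-cube, for which $\theta_n\gtrsim\epsilon$. On each $i\le n$, play one block of $\lfloor N/n\rfloor$ trials with $\delta_t=\min\{\theta_n,\epsilon/2\}$. The residuals are dominated by $\vec\rho$, and (10) gives $G\gtrsim\epsilon\sqrt{nN}\ge\sqrt{N\Lambda}$.

Thus $W(\vec\rho)\lesssim S+G$. Together with $G\gtrsim\min\{m,S\}$ and $G\gtrsim Q(\vec\rho)$, this proves the second claim. □

**Corollary 13** *For all $m,d$ and $0\le L\le m$, the minimax regret for $\mathrm{LIN}(\infty,1,d)$ on sequences whose best total loss is at most $L$ is given by (3).*

**Proof:** The upper bound was proved in Section 3. For the lower bound, we apply Theorem 11 to a list whose sum is at most $L$.

If $L\ge m/\sqrt d$, let every $\rho_t$ equal $L/m$. Then $W(\vec\rho)^2\ge m\ln(1+L\sqrt d/m)$. Otherwise, let $\lfloor L\sqrt d\rfloor$ entries equal $1/\sqrt d$ and let the rest vanish. Then $S^2+Q(\vec\rho)^2\gtrsim L\sqrt d\ge m\ln(1+L\sqrt d/m)$.

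In both cases we also have $S^2\gtrsim m\ln(1+d/m)$. The inequality $\ln(1+\alpha+\beta)\le\ln(1+\alpha)+\ln(1+\beta)$ for $\alpha,\beta\ge0$ completes the proof. □
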